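# A PARITY PROOF OF THE DING–TAN MINIMAX INEQUALITY WITH AN APPLICATION TO BROUWER'S FIXED POINT THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Ding and Tan [3, Theorem 1] extended Ky Fan's minimax inequality [5] to non-compact convex sets in arbitrary topological vector spaces, under a coercivity condition and with weakened continuity and concavity assumptions. Their proof quotes a variant of Fan's intersection lemma [4]. That lemma rests on the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [8], which in turn rests on Sperner's lemma [16].

In this paper, we shall prove the Ding–Tan theorem at full strength without any of these results and without any fixed point theorem. We first prove a short lemma about functions on a finite grid, using the fact that a graph with an odd number of vertices has a connected component of odd size. Next, we deduce the minimax inequality from this lemma by compactness. The argument needs no triangulation, induction on the dimension, path following or calculus. Finally, we show that the same lemma gives Brouwer's theorem for the cube in a few lines. The theorems themselves are known; our contribution is the proof, and chiefly that of Lemma 1.

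**2. Preliminaries.** We write $\operatorname{co}(A)$ for the convex hull of a set $A$. Neither topological vector spaces nor compact sets are assumed to be Hausdorff. An extended real-valued function $g$ is *lower semicontinuous* on $C$ if $\{y\in C: g(y)\le\lambda\}$ is closed in $C$ for every real $\lambda$.

In $\mathbb R^n$ we use the unit vectors $e_1,\dots,e_n$, the norm $\|z\|=\max_i|z_i|$, and the distance $d(z,M)=\inf_{w\in M}\|z-w\|$ to a non-empty set $M$.

The following lemma is our only auxiliary result.

LEMMA 1. *Let $m$ be a positive even integer, let $Q=\{0,1,\dots,m\}^n$, and let $h_1,\dots,h_n:Q\to\mathbb R$ satisfy $|h_i(z)-h_i(w)|\le1$ whenever $\|z-w\|\le1$. Then there exists $p\in Q$ such that, for each $i$,*

(a) *if $p_i<m$, then $h_i(p)\le2$;*

(b) *if $p_i>0$, then $h_i(p)\ge-2$.*

Proof. Join two points $z$ and $z+e_i$ of $Q$ by an edge when
$$(-1)^{z_i}h_i(z)>1\quad\text{and}\quad(-1)^{z_i}h_i(z+e_i)>1 .$$
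Since $Q$ has an odd number of points, this graph has a connected component $S$ of odd size. We show that any $p\in S$ will do.

For each $i$, choose $k_i\in\{p_i-1,p_i\}$ with $(-1)^{k_i}h_i(p)=|h_i(p)|$, and let
$$B=\{z\in Q: z_i\in\{k_i,k_i+1\}\text{ for all }i\}.$$
Then $p\in B$, and every point of $B$ is within distance $1$ of $p$, so that
$$(-1)^{k_i}h_i(z)\ge|h_i(p)|-1\quad\text{for all }z\in B\text{ and all }i. \tag{2.1}$$
An edge $\{z,z+e_i\}$ with exactly one end in $B$ would have $z_i=k_i\pm1$. Hence $(-1)^{k_i}h_i<-1$ would hold at both of its ends, contrary to (2.1). Thus no edge leaves $B$, and $S\subset B$.

Suppose that (a) or (b) fails for some $i$. Then $|h_i(p)|>2$, and either $k_i$ is even and $p_i<m$, or $k_i$ is odd and $p_i>0$. As $m$ is even, we have $0\le k_i<m$ in both cases. Therefore $B$ splits into the disjoint pairs $\{z,z+e_i\}$ with $z\in B$ and $z_i=k_i$. By (2.1), each of these pairs is an edge. The component $S\subset B$ is then a union of such pairs, which is impossible since its size is odd. ∎

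The statement of Lemma 1 is a discrete form of the Poincaré–Miranda theorem, akin to the cubical lemmas of Kuhn [10] and Kulpa [11]. Behind the proof lies the classical principle that a vector field without zeros forces an Euler characteristic to vanish. The proofs of this principle by Atiyah [1] and Witten [18], in which the field is used to match even with odd differential forms, suggested our approach.

Indeed, the points of $Q$ are the centres of the cells, of all dimensions, in the subdivision of $[0,m]^n$ into cubes of side $2$, and each of our edges joins a cell to one of its facets. Pairings of cells with facets are Forman's combinatorial vector fields [6]; see also Meigniez [12]. Mrozek [13] groups cells into larger blocks in order to discretize flows. We use no result from these works, and we have not found the odd-component argument above in the literature.

**3. The minimax inequality.** We shall now prove Theorem 1 of Ding–Tan [3].

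THEOREM 1. *Suppose that $X$ is a non-empty convex set in a topological vector space and that $f:X\times X\to\mathbb R\cup\{-\infty,+\infty\}$ has the following properties:*

(i) *$f(x,\cdot)$ is lower semicontinuous on $C$ whenever $x\in X$ and $C\subset X$ is non-empty and compact;*

(ii) *$\min_{x\in A}f(x,y)\le0$ whenever $A\subset X$ is non-empty and finite and $y\in\operatorname{co}(A)$;*

(iii) *for some non-empty compact convex $X_0\subset X$ and some non-empty compact $K\subset X$, every $y\in X\setminus K$ satisfies $f(x,y)>0$ for at least one $x\in\operatorname{co}(X_0\cup\{y\})$.*

*Then some $\widehat y\in K$ satisfies $f(x,\widehat y)\le0$ for every $x\in X$.*

Proof. *Step 1.* We claim that for any $a_1,\dots,a_n\in X$ there exists $y\in\operatorname{co}(\{a_1,\dots,a_n\})$ with $f(a_i,y)\le0$ for all $i$.

On the compact set $T=\{t\in[0,1]^n:\max_i t_i=1\}$ define the continuous map
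$$\varphi(t)=\frac{t_1a_1+\dots+t_na_n}{t_1+\dots+t_n},$$
and let $T_i=\{t\in T:f(a_i,\varphi(t))\le0\}$. By (i), applied to $C=\varphi(T)$, each $T_i$ is closed. By (ii), applied to $A=\{a_i:t_i>0\}$,
$$\text{each }t\in T\text{ belongs to }T_i\text{ for some }i\text{ with }t_i>0. \tag{3.1}$$
In particular $e_i\in T_i$, so that $T_i\ne\emptyset$.

Given a positive even integer $m$, let $p$ be the point provided by Lemma 1 for the functions
$$h_i(z)=m\,d(z/m,T_i)-3,$$
which satisfy its hypothesis by the triangle inequality. If $p/m\in T$, then (3.1) gives an $i$ with $p_i>0$ and $h_i(p)=-3$, contrary to (b). Hence $p/m\notin T$; that is, $p_i<m$ for all $i$. By (a),
$$d(p/m,T_i)\le5/m\quad\text{for all }i.$$
Since $m$ can be arbitrarily large, the minimum of the continuous function $\max_i d(\cdot,T_i)$ on $[0,1]^n$ is $0$. The closed sets $T_i$ therefore have a common point $t$, and $y=\varphi(t)$ proves the claim.

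*Step 2.* Let $U(x)=\{y\in X:f(x,y)>0\}$. By (i), $U(x)$ meets each compact subset of $X$ in a relatively open set. Suppose that the conclusion of the theorem fails. Then the sets $U(x)$ cover $K$, so that $K\subset U(x_1)\cup\dots\cup U(x_r)$ for some $x_1,\dots,x_r\in X$. The convex set
$$D=\operatorname{co}(X_0\cup\{x_1,\dots,x_r\})\subset X$$
is compact, being the image of the product of $X_0$ and the standard $r$-simplex under the continuous map $(x,\lambda)\mapsto\lambda_0x+\sum_{j=1}^r\lambda_jx_j$.

The sets $U(x)$ with $x\in D$ cover $D\cap K$ by the choice of the $x_j$. They cover $D\setminus K$ by (iii), because $\operatorname{co}(X_0\cup\{y\})\subset D$ for $y\in D$. Hence $D\subset U(a_1)\cup\dots\cup U(a_n)$ for some $a_1,\dots,a_n\in D$. But Step 1 gives a point of $\operatorname{co}(\{a_1,\dots,a_n\})\subset D$ lying in no $U(a_i)$, a contradiction. ∎

Step 2 is the compactness argument of Ding and Tan, written in terms of coverings, and the passage to the limit in Step 1 is the usual one, as in [8]. Lemma 1 and Step 1 replace their appeal to [3, Lemma 3] together with all the results on which that lemma depends.

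As a special case of Theorem 1 we recover the KKM theorem. Thus every proof of Theorem 1 must either quote or establish a result at least this strong.

COROLLARY 1. *Let $F_1,\dots,F_n$ be closed subsets of $\Delta=\operatorname{co}(\{e_1,\dots,e_n\})$ such that $\operatorname{co}(\{e_i:i\in I\})\subset\bigcup_{i\in I}F_i$ for each non-empty $I\subset\{1,\dots,n\}$. Then $\bigcap_{i=1}^nF_i\ne\emptyset$.*

Proof. Take $X=X_0=K=\Delta$. Let $f(x,y)=1$ if $x=e_i$ and $y\notin F_i$ for some $i$, and let $f(x,y)=0$ otherwise. Condition (i) holds because the $F_i$ are closed, and (iii) is vacuous. Condition (ii) is the hypothesis when $A$ consists of vertices, and is trivial otherwise. The point $\widehat y$ of Theorem 1 lies in every $F_i$. ∎

Next we compare our proof with the most elementary earlier routes to Theorem 1 known to us, all of which pass through the KKM theorem or Brouwer's theorem.

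The combinatorial proofs of Sperner [16], Kuhn [10], Kulpa [11] and Takeuchi–Suzuki [17] are the closest, since they also rest on parity. They construct a family of small simplices, establish how many of these contain a given face, and count labelled faces in two ways, with an induction on the dimension. Petri–Voorneveld [14] (see also Ivanov [7]) dispense with triangulations. They still need a case analysis of the neighbours of each configuration, followed by path following or double counting. Lemma 1 needs none of these steps: it counts only the grid points themselves, and both of its verifications come from the single inequality (2.1). It locates the required point only to within five mesh widths, rather than in a single cell, but this makes no difference in the limit.

Analytic proofs, such as those of Rogers [15] and Krylov [9], require smooth approximation, Jacobians and the change of variables formula. The elementary KKM principle for convex sets (see Ben-El-Mechaiekh [2]) does not apply here, since the sets $\{y:f(x,y)\le0\}$ need not be convex.

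**4. Application to Brouwer's fixed point theorem.** Lemma 1 also yields the following classical result directly.

THEOREM 2. *Every continuous map $g:[0,1]^n\to[0,1]^n$ has a fixed point.*

Proof. Let $u(t)=g(t)-t$ and $\varepsilon>0$. By uniform continuity, there is a positive even integer $m$ such that the functions $h_i(z)=u_i(z/m)/\varepsilon$ satisfy the hypothesis of Lemma 1. Let $p$ be the point it provides. Since $g$ maps the cube into itself, $h_i(p)\le0$ if $p_i=m$, and $h_i(p)\ge0$ if $p_i=0$. Together with (a) and (b), this gives $\|u(p/m)\|\le2\varepsilon$. As $\varepsilon$ is arbitrary, the minimum of $\|u\|$ on the cube is $0$. ∎
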